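\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\rob}{\operatorname{rob}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Necessary and Sufficient Conditions for the Robinson Stability\\ of Stationary Point Set Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huyen, Yao, and Yen found sufficient conditions for the Robinson stability of the stationary point set map of a smooth parametric program with one constraint. We replace them by exact criteria. For any finite number of constraints satisfying the Mangasarian--Fromovitz qualification, we give a second-order condition that is sufficient for every parameterization. It is necessary whenever the parameters include the canonical ones, and then we also compute the best constant in the error bound. The condition admits saddle points with nonunique multipliers and requires no constant rank property. For one constraint, we obtain a necessary and sufficient condition with no restriction on the parameterization. Applications to indefinite quadratic programs and a comparison with other stability concepts are included.
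\end{abstract}

\section{Introduction}

The Robinson stability of a parametric inclusion is an error bound that is uniform in the parameter: the distance to the solution set is at most a constant times the residual. It goes back to Robinson \cite{Rob76} and was studied for constraint systems by Gfrerer and Mordukhovich \cite{GM}. This paper characterizes it for the stationary points of smooth parametric programs.

\smallskip
For programs with one inequality constraint, Huyen, Yao, and Yen \cite[Theorem~3.1]{HYY2} derived sufficient conditions from the coderivative estimates of \cite{HYY1}. Their conditions imply the strong regularity \cite{Rob80,DR} of the Karush--Kuhn--Tucker (KKT) system. They proposed the case of several constraints for further study, and asked whether a Lipschitzian single-valued localization yields the Robinson stability.

\smallskip
When the active gradients are linearly dependent, two other lines of work supply sufficient conditions. The first assumes the strong second-order sufficient condition for all multipliers, and so concerns local minimizers; see Kojima \cite{Koj}, Gfrerer \cite{Gf}, Mordukhovich and Nghia \cite{MN}, and the recent theorem of Benko and Rockafellar \cite[Theorem~1.1]{BR} on full substability. The second assumes constant rank and coherent orientation; see \cite[Sect.~5.4]{FP} and \cite{Lu}. Example~\ref{ex:saddle} shows that the Robinson stability can hold when all of these conditions fail.

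\smallskip
Our main result, Theorem~\ref{thm:main}, closes this gap under the Mangasarian--Fromovitz qualification. Its condition asks the Hessian $H$ of the Lagrangian to be positive only in those directions $u$ for which $Hu$ is a limit of linear combinations of nearby constraint gradients. This condition is always sufficient. In the presence of canonical perturbations it is also necessary, and we obtain the exact modulus. Theorem~\ref{thm:one} returns to the setting of \cite{HYY2} and characterizes the Robinson stability there for every parameterization, including cases with nonisolated stationary points.

\smallskip
Section~2 fixes the notation and states two auxiliary facts. The two criteria are established in Section~3 and applied to quadratic programs in Section~4. Section~5 relates them to other stability theories and answers the question of \cite{HYY2} on localizations. Proofs of the technical lemmas are gathered in Section~6, and Section~7 concludes.

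\section{Preliminaries}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$, with $d(x,\emptyset)=\infty$, and $N_\Omega(x)$ for the limiting normal cone, which is empty if $x\notin\Omega$. By convention $\inf\emptyset=\infty$, $1/\infty=0$, and $1/0=\infty$.

Let $f_0:\R^n\times\R^d\to\R$ and $F=(F_1,\dots,F_m):\R^n\times\R^d\to\R^m$ be of class $C^2$, and let $I,E$ form a partition of $\{1,\dots,m\}$. We study the problem
$$(P_w)\qquad \text{Minimize } f_0(x,w)\ \text{ subject to }\ F_i(x,w)\le0\ (i\in I),\quad F_i(x,w)=0\ (i\in E).$$
Denote its feasible set by $C(w)$, and put
$$T(x,w)=\nabla_xf_0(x,w)+N_{C(w)}(x),\qquad S(w)=\{x\mid 0\in T(x,w)\}.$$
Fix $\bar w$ and $\bar x\in S(\bar w)$, and let $\omega_0=(\bar x,\bar w,0)$. As in \cite{HYY2}, $S$ has the \emph{Robinson stability} at $\omega_0$ with constant $r>0$ if $d(x,S(w))\le r\,d(0,T(x,w))$ whenever $(x,w)$ is close to $(\bar x,\bar w)$ and $d(0,T(x,w))$ is small. Equivalently,
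\begin{equation}\label{RS}
d(x,S(w))\le r\|v\|\quad\text{for all }(x,w,v)\in\gph T\text{ near }\omega_0.
\end{equation}
The infimum of such $r$ is denoted by $\rob(S,\omega_0)$.

Constraints inactive at $(\bar x,\bar w)$ have no effect on \eqref{RS}. Unless stated otherwise they are deleted, so that $F(\bar x,\bar w)=0$; the value $m=0$ is allowed. Let
$$Y=\{\lambda\in\R^m\mid\lambda_i\ge0\ (i\in I)\},\qquad \cL(x,\lambda,w)=f_0(x,w)+\la\lambda,F(x,w)\ra.$$
Throughout the paper we assume the Mangasarian--Fromovitz qualification
\begin{equation}\tag{\textbf{MFCQ}}
\big[\lambda\in Y,\ \ \nabla_xF(\bar x,\bar w)^T\lambda=0\big]\ \Longrightarrow\ \lambda=0.
\end{equation}
Then there are $\kappa>0$ and an open neighborhood $\mathcal O$ of $(\bar x,\bar w)$ such that, for $(x,w)\in\mathcal O$,
\begin{align}
&\|\lambda\|\le\kappa\|\nabla_xF(x,w)^T\lambda\|&&\text{for all }\lambda\in Y,\label{bound}\\
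&T(x,w)=\{\nabla_x\cL(x,\lambda,w)\mid\lambda\in Y,\ \lambda_iF_i(x,w)=0\ \forall i\}&&\text{if }x\in C(w),\label{KKT}\\
&d(x,C(w'))\to0\ \text{ as }w'\to w&&\text{if }x\in C(w).\label{isc}
\end{align}
Here \eqref{bound} follows by compactness, \eqref{KKT} is \cite[Theorem~6.14]{RW}, and \eqref{isc} follows from the stability theorem of \cite{Rob76}. In particular, $\gph T$ is closed relative to $\mathcal O\times\R^n$, so the distance in \eqref{RS} is attained when it is small. The multiplier set
$$\Lambda=\{\lambda\in Y\mid\nabla_x\cL(\bar x,\lambda,\bar w)=0\}$$
is a nonempty polytope. For $\lambda\in Y$ put $J(\lambda)=E\cup\{i\in I\mid\lambda_i>0\}$ and
$$H(\lambda)=\nabla^2_{xx}\cL(\bar x,\lambda,\bar w),\qquad K(\lambda)=\{u\mid\la\nabla_xF_i(\bar x,\bar w),u\ra=0\ \ \forall i\in J(\lambda)\}.$$
Let $W(x,w)=\operatorname{span}\{\nabla_xF_i(x,w)\mid i=1,\dots,m\}$. Our criterion uses the outer limit of these subspaces:
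\begin{equation}\label{defR}
\cR=\{q\in\R^n\mid \exists\,(x_k,w_k)\to(\bar x,\bar w),\ \exists\,q_k\in W(x_k,w_k)\text{ with }q_k\to q\}.
\end{equation}
The points $x_k$ need not be feasible. The set $\cR$ is closed and invariant under multiplication by real numbers. If $\nabla_xF$ has constant rank near $(\bar x,\bar w)$, then $\cR=W(\bar x,\bar w)$.

We say that $(P_w)$ \emph{includes the canonical perturbations} if $w=(p,c,b)$, with $c\in\R^n$ and $b\in\R^m$, and
\begin{equation}\label{can}
f_0(x,w)=\varphi_0(x,p)-\la c,x\ra,\qquad F(x,w)=\varphi(x,p)-b.
\end{equation}
The parameter $p$ is arbitrary and may be absent.

Let $H$ be a symmetric matrix and $V$ a subspace with orthogonal projector $P_V$. We call $H$ \emph{nondegenerate on} $V$ if the operator $H_V=P_VH|_V$ on $V$ is invertible. In that case $H_V^\dagger$ is the symmetric matrix acting as $H_V^{-1}$ on $V$ and as zero on $V^\perp$. Thus $H_V^\dagger=B(B^THB)^{-1}B^T$ for any basis matrix $B$ of $V$. An inequality $\|H_V^\dagger\|\le r$ is understood to include nondegeneracy; it says that all eigenvalues of $H_V$ have absolute value at least $1/r$. The number of negative eigenvalues of $H_V$ is denoted by $\ind_VH$. It does not decrease when $V$ is enlarged.

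Convergence of subspaces means convergence of their projectors. We will use two consequences of the continuity of eigenvalues without further comment. The inequality $\|H_V^\dagger\|\le r$ is preserved under limits of pairs $(H,V)$, and $\ind_VH$ is constant near any nondegenerate pair.

The next two lemmas are proved in Sect.~\ref{app}.

\begin{Lemma}\label{lem:alg}
Let $V\subset K$ be subspaces with $\|H_V^\dagger\|\le r$, $\|H_K^\dagger\|\le r$, and $\ind_VH=\ind_KH$. Then
$$\|u\|\le r\|Hu+q\|\quad\text{whenever } u\in K,\ q\in V^\perp,\ \la q,u\ra\ge0.$$
\end{Lemma}

\begin{Lemma}\label{lem:proj}
There are $\varepsilon>0$ and a continuous map $\pi$, defined near $(\bar y,\bar w)$ with $\bar y=\bar x-\varepsilon\nabla_xf_0(\bar x,\bar w)$, such that $\pi(\bar y,\bar w)=\bar x$ and $y-\pi(y,w)\in N_{C(w)}(\pi(y,w))$.
\end{Lemma}

Lemma~\ref{lem:proj} is a known consequence of prox-regularity and underlies the localized normal maps of Robinson \cite{Rob04}. Its proof is included for completeness.

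\section{Criteria for the Robinson Stability of the Stationary Point Set Map}

Consider the condition
\begin{equation}\label{R}\tag{\textbf{R}}
\big[\lambda\in\Lambda,\ \ u\in K(\lambda)\setminus\{0\},\ \ H(\lambda)u\in\cR\big]\ \Longrightarrow\ \la H(\lambda)u,u\ra>0
\end{equation}
and the number
\begin{equation}\label{mu}
\mu=\inf\big\{\|H(\lambda)u+q\|\ \big|\ \lambda\in\Lambda,\ u\in K(\lambda),\ \|u\|=1,\ q\in\cR,\ \la q,u\ra\ge0\big\}.
\end{equation}
For $i\in I$, the requirement in the definition of $K(\lambda)$ reads $\lambda_i\la\nabla_xF_i(\bar x,\bar w),u\ra=0$. So the pairs $(\lambda,u)$ in \eqref{mu} form a compact set, and the infimum is attained when it is finite. Therefore \emph{\eqref{R} holds if and only if $\mu>0$.}

\subsection{Sufficiency}

Suppose that \eqref{R} holds, and fix $r>1/\mu$. We first show that, for some $\ell>0$,
\begin{equation}\label{two}
\|x-x'\|\le r\|v-v'\|+\ell\|w-w'\|^{1/2}
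\end{equation}
for any two points $(x,w,v)$ and $(x',w',v')$ of $\gph T$ near $\omega_0$.

If this is false, there are points $(x_k,w_k,v_k)$ and $(x'_k,w'_k,v'_k)$ of $\gph T$ tending to $\omega_0$ with
$$t_k:=\|x_k-x_k'\|>r\|v_k-v_k'\|+k\|w_k-w_k'\|^{1/2}.$$
In particular, $\|w_k-w_k'\|=o(t_k^2)$. Let $\lambda^k$ and $\lambda'^k$ be multipliers representing $v_k$ and $v_k'$ as in \eqref{KKT}. They are bounded by \eqref{bound}. Along a subsequence,
$$\lambda^k\to\lambda\in\Lambda,\qquad\lambda'^k\to\lambda'\in\Lambda,\qquad u_k:=\frac{x_k-x_k'}{t_k}\to u,\qquad\frac{v_k-v_k'}{t_k}\to v,$$
where $\|u\|=1$ and $\|v\|\le1/r$. Feasibility and complementarity give
\begin{equation}\label{Delta}
\Delta_k:=\la\lambda^k-\lambda'^k,F(x_k,w_k)-F(x_k',w_k')\ra=\sum_{i\in I}\Big(\lambda_i^k|F_i(x_k',w_k')|+\lambda_i'^k|F_i(x_k,w_k)|\Big)\ge0.
\end{equation}
Apply the mean value theorem to the scalar function $\la\lambda^k-\lambda'^k,F(\cdot,w_k)\ra$. It yields a point $\xi_k=x_k'+s_k(x_k-x_k')$, with $s_k\in[0,1]$, such that
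\begin{equation}\label{mvt}
\Delta_k=t_k^2\la q_k,u_k\ra+o(t_k^2),\qquad q_k:=t_k^{-1}\nabla_xF(\xi_k,w_k)^T(\lambda^k-\lambda'^k)\in W(\xi_k,w_k).
\end{equation}
We may assume $s_k\to\bar s$. Now split $v_k-v_k'$ at the same point $\xi_k$:
\begin{align*}
v_k-v_k'={}&\big[\nabla_x\cL(x_k,\lambda^k,w_k)-\nabla_x\cL(\xi_k,\lambda^k,w_k)\big]+t_kq_k\\
&+\big[\nabla_x\cL(\xi_k,\lambda'^k,w_k)-\nabla_x\cL(x_k',\lambda'^k,w_k')\big].
\end{align*}
After division by $t_k$, the two brackets tend to $(1-\bar s)H(\lambda)u$ and $\bar sH(\lambda')u$. Hence
$$q_k\to q:=v-H(\lambda^*)u,\qquad\text{where }\lambda^*=(1-\bar s)\lambda+\bar s\lambda'\in\Lambda.$$
By \eqref{Delta} and \eqref{mvt}, we have $q\in\cR$, $\la q,u\ra\ge0$, and $\Delta_k=O(t_k^2)$.

Let $i\in I$ and $\lambda_i>0$. Then $F_i(x_k,w_k)=0$ for large $k$, and \eqref{Delta} gives $F_i(x_k',w_k')=O(t_k^2)$. Dividing the difference of these values by $t_k$, we get $\la\nabla_xF_i(\bar x,\bar w),u\ra=0$. The same conclusion holds if $\lambda_i'>0$ or $i\in E$. Thus $u\in K(\lambda^*)$, and $\mu\le\|v\|\le1/r$. This contradiction proves \eqref{two}.

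Existence of solutions now follows from a classical use of the invariance of domain. With $\pi$ from Lemma~\ref{lem:proj}, put
$$G(y,w)=\nabla_xf_0(\pi(y,w),w)+\varepsilon^{-1}(y-\pi(y,w))\in T(\pi(y,w),w).$$
This map is continuous and $G(\bar y,\bar w)=0$. If $G(y,w)=G(y',w)$ with $(y,w)$ and $(y',w)$ near $(\bar y,\bar w)$, then $\pi(y,w)=\pi(y',w)$ by \eqref{two}, and so $y=y'$. By Brouwer's theorem, the continuous injection $(y,w)\mapsto(G(y,w),w)$ takes every neighborhood of $(\bar y,\bar w)$ onto a neighborhood of $(0,\bar w)$.

So, for $(v,w)$ near $(0,\bar w)$, the inclusion $v\in T(x,w)$ has a solution $x=s(v,w)$ near $\bar x$. By \eqref{two} this solution is locally unique, and
\begin{equation}\label{loc}
\|s(v,w)-s(v',w')\|\le r\|v-v'\|+\ell\|w-w'\|^{1/2}.
\end{equation}
For $(x,w,v)\in\gph T$ near $\omega_0$ we get $d(x,S(w))\le\|s(v,w)-s(0,w)\|\le r\|v\|$. Thus \emph{\eqref{R} implies the Robinson stability of $S$ at $\omega_0$, with $\rob(S,\omega_0)\le1/\mu$.}

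\subsection{Necessity under Canonical Perturbations}

Assume \eqref{can}, and let \eqref{RS} hold with constant $r$ on an open neighborhood $\mathcal N\subset\mathcal O\times\R^n$ of $\omega_0$. We will prove that $\mu\ge1/r$.

Write $z=(x,p)$ and $a_i(z)=\nabla_x\varphi_i(z)$ for $i=0,\dots,m$. The subspace $W(x,w)$ and the matrix $\nabla_{xx}^2\cL(x,\lambda,w)$ do not depend on $(c,b)$; we denote them by $W(z)$ and $H(z,\lambda)$. Put
$$V(z)=W(z)^\perp,\qquad V_J(z)=\{a_i(z)\mid i\in J\}^\perp,\qquad c(z,\lambda)=a_0(z)+\sum_{i=1}^m\lambda_ia_i(z).$$
Call a pair $(z,\lambda)$ with $\lambda\in Y$ \emph{admissible} if $\big(x,(p,c(z,\lambda),\varphi(z)),0\big)\in\mathcal N$. Every pair $(\bar z,\lambda)$ with $\lambda\in\Lambda$ is admissible, and admissibility persists under small changes of $z$ and of $\lambda\in Y$.

By choosing $b$, one can make any linearly independent family of constraints the active one. This leads to the following lemma, which is a symmetric form of the necessity of coherent orientation (cf.\ \cite{Koj,DR}). A direct proof is in Sect.~\ref{app}.

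\begin{Lemma}\label{lem:licq}
Let $(z,\lambda)$ be admissible, let $J(\lambda)\subset J\subset\{1,\dots,m\}$, and let the vectors $a_i(z)$, $i\in J$, be linearly independent. Then
$$\|H(z,\lambda)^\dagger_{V_J(z)}\|\le r\qquad\text{and}\qquad\ind_{V_J(z)}H(z,\lambda)=\ind_{V_{J(\lambda)}(z)}H(z,\lambda).$$
\end{Lemma}

We pass from independent families to dependent ones in four steps.

\medskip
{\sc Step 1}: \emph{Limiting subspaces.} Call $z$ \emph{generic} if $\dim W(\cdot)$ is constant near $z$. Generic points are dense, because a point at which $\dim W(\cdot)$ is maximal over an open ball is generic. Let $\cV$ be the set of all limits of $V(z_k)$ along sequences of generic points $z_k\to\bar z$. Every $V\in\cV$ is contained in $V(\bar z)$, hence in every $K(\lambda)$.

Take any sequence $z_k\to\bar z$. Since $W(z_k)$ has a basis consisting of some of the vectors $a_i(z_k)$, we can choose generic points $z_k'$ with $\|z_k'-z_k\|<1/k$ and $d(q,W(z_k'))\le\|q\|/k$ for all $q\in W(z_k)$. A cluster point $V\in\cV$ of the subspaces $V(z_k')$ is then orthogonal to the limit of every convergent sequence $q_k\in W(z_k)$. This has two consequences:
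\begin{itemize}
\item[(V1)] Each $q\in\cR$ is orthogonal to some $V\in\cV$.
\item[(V2)] For each $u\in\R^n$ there is $V\in\cV$ with $(H(\lambda)-H(\lambda'))u\in V^\perp$ for all $\lambda,\lambda'\in\Lambda$.
\end{itemize}
For (V2), take $z_k=(\bar x+u/k,\bar p)$ and $q_k=k\sum_i(\lambda_i-\lambda_i')a_i(z_k)$, and note that $\sum_i(\lambda_i-\lambda_i')a_i(\bar z)=0$.

\medskip
{\sc Step 2}: \emph{A bound on the limiting subspaces.} We claim that
\begin{equation}\label{boundV}
\|H(\lambda)_V^\dagger\|\le r\qquad(\lambda\in\Lambda,\ V\in\cV).
\end{equation}
Let $z$ be generic and $(z,\lambda)$ admissible. Choose a vertex $\lambda'$ of the set $\{\lambda'\in Y\mid c(z,\lambda')=c(z,\lambda)\}$, which is a polytope by \eqref{bound}. Then $(z,\lambda')$ is admissible and the vectors $a_i(z)$, $i\in J(\lambda')$, are linearly independent. Extend them to a basis $a_i(z)$, $i\in J$, of $W(z)$. Lemma~\ref{lem:licq} gives $\|H(z,\lambda')^\dagger_{V(z)}\|\le r$.

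The function $g(x')=\sum_i(\lambda_i-\lambda_i')a_i(x',p)$ vanishes at $x$, and $P_{V(x',p)}\,g(x')=0$ for all $x'$. The projector is continuous at $x$ because $z$ is generic. Putting $x'=x+tu$, dividing by $t$, and letting $t\to0$, we obtain
$$P_{V(z)}\big(H(z,\lambda)-H(z,\lambda')\big)u=0\qquad(u\in\R^n).$$
Hence $\|H(z,\lambda)^\dagger_{V(z)}\|\le r$ as well. Passing to the limit along generic points $z_k\to\bar z$ proves \eqref{boundV}.

\medskip
{\sc Step 3}: \emph{The vertices of $\Lambda$.} Since $\Lambda$ is connected, \eqref{boundV} shows that $\ind_VH(\lambda)$ is independent of $\lambda\in\Lambda$ for each $V\in\cV$.

Let $\lambda$ be a vertex of $\Lambda$. The vectors $a_i(\bar z)$, $i\in J(\lambda)$, are linearly independent, so $\|H(\lambda)^\dagger_{K(\lambda)}\|\le r$ by Lemma~\ref{lem:licq}. Let $V=\lim V(z_k)\in\cV$, with $z_k\to\bar z$ generic. For large $k$, the vectors $a_i(z_k)$, $i\in J(\lambda)$, extend to a basis of $W(z_k)$ consisting of constraint gradients. By Lemma~\ref{lem:licq}, $H(z_k,\lambda)$ has the same index on $V(z_k)$ and on $V_{J(\lambda)}(z_k)$. The latter subspaces tend to $K(\lambda)$, and both limit pairs are nondegenerate. Therefore $\ind_VH(\lambda)=\ind_{K(\lambda)}H(\lambda)$.

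It follows that there is a single integer $\nu$ such that
\begin{equation}\label{index}
\ind_VH(\lambda)=\nu\ \ (\lambda\in\Lambda,\ V\in\cV),\qquad \ind_{K(\lambda)}H(\lambda)=\nu\ \ (\lambda\text{ a vertex of }\Lambda).
\end{equation}
By Lemma~\ref{lem:alg}, every vertex $\lambda$ satisfies
\begin{equation}\label{key}
\|u\|\le r\|H(\lambda)u+q\|\quad\text{whenever } u\in K(\lambda),\ V\in\cV,\ q\in V^\perp,\ \la q,u\ra\ge0.
\end{equation}

\medskip
{\sc Step 4}: \emph{The other multipliers.} Fix $\lambda^*\in\Lambda$ and put $K=K(\lambda^*)$. The set $\Lambda^*=\{\lambda\in\Lambda\mid J(\lambda)\subset J(\lambda^*)\}$ is a face of $\Lambda$. Each of its vertices $\lambda'$ is a vertex of $\Lambda$ and satisfies $K\subset K(\lambda')$.

Let $\lambda\in\Lambda^*$, and let $u\in K$ be a unit eigenvector of $H(\lambda)_K$ with eigenvalue $\beta$. Since $H(\cdot)$ is affine, some vertex $\lambda'$ of $\Lambda^*$ satisfies $\la H(\lambda')u,u\ra\le\beta$. Take $V$ from (V2) and put
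$$q=\beta u-H(\lambda')u=\big(\beta u-H(\lambda)u\big)+\big(H(\lambda)-H(\lambda')\big)u.$$
The first summand lies in $K^\perp\subset V^\perp$ and the second in $V^\perp$. Moreover, $\la q,u\ra\ge0$. So \eqref{key}, applied to $\lambda'$, gives $1\le r|\beta|$.

Thus $\|H(\lambda)_K^\dagger\|\le r$ for all $\lambda\in\Lambda^*$, and $\ind_KH(\cdot)$ is constant on $\Lambda^*$. At a vertex $\lambda'$ this index equals $\nu$, by \eqref{index} and the inclusions $V\subset K\subset K(\lambda')$. Lemma~\ref{lem:alg} now shows that \eqref{key} holds for $\lambda^*$ too. In view of (V1), we conclude that $\mu\ge1/r$.

\medskip
The two subsections together prove our main theorem.

\begin{Theorem}\label{thm:main}
Let $\bar x\in S(\bar w)$ satisfy {\bf(MFCQ)}, and consider the following properties:
\begin{itemize}
\item[\rm(i)] Condition \eqref{R} holds.
\item[\rm(ii)] The map $(v,w)\mapsto\{x\mid v\in T(x,w)\}$ has a single-valued localization $s$ around $(0,\bar w)$ for $\bar x$ that satisfies \eqref{loc} for some $r,\ell>0$.
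\item[\rm(iii)] $S$ has the Robinson stability at $\omega_0$.
\end{itemize}
Then:
\begin{itemize}
\item[\rm(a)] For every parameterization, {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} and $\rob(S,\omega_0)\le1/\mu$.
\item[\rm(b)] If $(P_w)$ includes the canonical perturbations, the three properties are equivalent and $\rob(S,\omega_0)=1/\mu$.
\end{itemize}
\end{Theorem}

\begin{Remark}
The parameter $b$ cannot be dropped in (b). Minimize $\frac12x_1^2-x_2-\la c,x\ra$ subject to $x_2\le0$ and $x_2-x_1^2\le0$, with $\bar x=\bar c=0$. The second constraint is redundant, and (a) applied to the problem without it gives the Robinson stability. With both constraints, \eqref{R} fails because $H(\frac12,\frac12)=0$.
\end{Remark}

\subsection{One Constraint and an Arbitrary Parameterization}

We now take the setting of \cite{HYY2}: there is one constraint $F(x,w)\le0$, possibly inactive, and the dependence on $w$ is unrestricted. Let $\bar\lambda$ be the unique multiplier, and put
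$$H=\nabla^2_{xx}\cL(\bar x,\bar\lambda,\bar w),\qquad a=\nabla_xF(\bar x,\bar w).$$
Here {\bf(MFCQ)} means that $a\ne0$ if $F(\bar x,\bar w)=0$. For a triple $\theta=(x,\lambda,w)$ write $v(\theta)=\nabla_x\cL(\theta)$ and $F(\theta)=F(x,w)$, and let $\bar\theta=(\bar x,\bar\lambda,\bar w)$. The triples occurring in \eqref{KKT} fall into three types, and we attach a cone to each:
$$\begin{array}{lll}
\text{type 1:}&F(\theta)<0,\ \lambda=0,\qquad&Z_1=\ker H;\\[2pt]
\text{type 2:}&F(\theta)=0,\ \lambda>0,&Z_2=\{\zeta\mid\la a,\zeta\ra=0,\ H\zeta\in\R a\};\\[2pt]
\text{type 3:}&F(\theta)=0,\ \lambda=0,&Z_3=\{\zeta\mid\la a,\zeta\ra\ge0,\ H\zeta\in\R_-a\}.
\end{array}$$
A \emph{KKT triple} is a triple of one of these types with $v(\theta)=0$. If $\bar\theta$ has type 1 or 2, no other type occurs near it. We will show that the Robinson stability is equivalent to the following condition:
\begin{equation}\label{Z}\tag{\textbf{Z}}
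\text{for all $\theta$ near $\bar\theta$ and $j=1,2,3$,}\qquad\big[\theta\text{ has type }j,\ \ v(\theta)\in Z_j\big]\ \Longrightarrow\ v(\theta)=0.
\end{equation}

Define the $C^1$ maps
$$\Phi_1(\theta)=\big(P_{Z_1^\perp}v(\theta),\lambda\big),\quad g_1(\theta)=-F(\theta),\qquad\Phi_2(\theta)=\big(P_{Z_2^\perp}v(\theta),F(\theta)\big),\quad g_2(\theta)=\lambda,$$
where $\Phi_j$ takes values in $Z_j^\perp\times\R$. For $j=1,2$, the triples of type $j$ with $v(\theta)\in Z_j$ form the set
$$M_j=\{\theta\mid\Phi_j(\theta)=0,\ g_j(\theta)>0\}.$$
The following elementary facts are verified in Sect.~\ref{app}. A map is called a \emph{submersion} here if its derivative in $(x,\lambda)$ at $\bar\theta$ is surjective.

\begin{Lemma}\label{lem:sub}
The map $\Phi_1$ is a submersion. If $a\ne0$, so is $\Phi_2$, and the following hold.
\begin{itemize}
\item[\rm(a)] If $j\in\{1,2\}$ and $Z_j\not\subset Z_{3-j}$, there is a direction $e=(u,\eta,0)$ with $\nabla v(\bar\theta)e=0$, $\nabla\Phi_j(\bar\theta)e=0$, and $\nabla g_j(\bar\theta)e=1$. In particular, $(\Phi_j,g_j)$ is a submersion.
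\item[\rm(b)] If $Z_1=Z_2$, there is $h\perp Z_1$ with $Hh=a$ and $\sigma:=\la a,h\ra\ne0$. With $X=(Z_1+\R h)^\perp$, the map $\Phi_3(\theta)=(P_Xv(\theta),\lambda,F(\theta))\in X\times\R^2$ is a submersion.
\end{itemize}
\end{Lemma}

\emph{Necessity.} Suppose that \eqref{RS} holds. To each triple $\theta=(x,\lambda,w)$ of type 1, 2, or 3 near $\bar\theta$ assign a KKT triple $\theta'=(x',\lambda',w)$ with $\|x-x'\|\le r\|v(\theta)\|$. Then
$$v(\theta)=\nabla_x\cL(x,\lambda,w)-\nabla_x\cL(x',\lambda,w)+(\lambda-\lambda')\nabla_xF(x',w).$$
Either $a\ne0$ or both multipliers vanish, so $\|\theta-\theta'\|=O(\|v(\theta)\|)$.

Call a triple of type $j$ \emph{bad} if $v(\theta)\in Z_j\setminus\{0\}$. Let $\theta_k\to\bar\theta$ be bad triples of type $j$, and put $\rho_k=\|v(\theta_k)\|$. Along a subsequence, $v(\theta_k)/\rho_k\to\zeta\in Z_j$ and $(\theta_k-\theta_k')/\rho_k\to(u,\eta,0)$. Then $\zeta=Hu+\eta a$, whence
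\begin{equation}\label{one}
1=\la H\zeta,u\ra+\eta\la a,\zeta\ra,\qquad\text{and}\qquad \la a,u\ra=\lim_k\frac{F(\theta_k)-F(\theta_k')}{\rho_k}.
\end{equation}
We examine the first equality for each type.
\begin{itemize}
\item If $j=3$, then $\la a,u\ra\ge0$ and $\eta\le0$, so its right-hand side is nonpositive.
\item If $j=1$, its right-hand side is $\eta\la a,\zeta\ra$. This vanishes if $Z_1\subset Z_2$, or if all $\theta_k'$ have type 1.
\item If $j=2$, its right-hand side is $\la H\zeta,u\ra$ with $H\zeta\in\R a$. This vanishes if $Z_2\subset Z_1$, or if all $\theta_k'$ have type 2.
\end{itemize}
So bad triples of type $j$ can accumulate at $\bar\theta$ only if $j\in\{1,2\}$ and $Z_j\not\subset Z_{3-j}$. Moreover, for every bad triple $\theta$ of type $j$ close enough to $\bar\theta$, the triple $\theta'$ has another type. Then $g_j(\theta')=0$, and therefore
\begin{equation}\label{gap}
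g_j(\theta)\le \gamma\|v(\theta)\|
\end{equation}
with a fixed constant $\gamma>0$.

If $\bar\theta$ has type $j\in\{1,2\}$, then $g_j(\bar\theta)>0$, and \eqref{gap} excludes bad triples near $\bar\theta$. Let $\bar\theta$ have type 3 and $Z_j\not\subset Z_{3-j}$. By Lemma~\ref{lem:sub}(a), the components of $(\Phi_j,g_j)$ are part of a local coordinate system centered at $\bar\theta$. So $M_j\cap U$ is connected for some arbitrarily small open neighborhoods $U$ of $\bar\theta$. By \eqref{gap}, the continuous function $\|v\|/g_j$ takes no value in $(0,1/\gamma)$ on $M_j\cap U$. Along a $C^1$ curve in $\Phi_j^{-1}(0)$ leaving $\bar\theta$ with velocity $e$, we have $g_j=t+o(t)$ and $v=o(t)$. Hence the function takes arbitrarily small values on $M_j\cap U$, and so vanishes there identically. This proves \eqref{Z}.

\medskip
\emph{Sufficiency.} Suppose that \eqref{Z} holds. Let $\theta$ be a triple of type 1, 2, or 3 near $\bar\theta$, with $\rho=\|v(\theta)\|>0$. It is enough to find a KKT triple with the same $w$ at distance $O(\rho)$ from $\theta$. We use a consequence of the inverse function theorem: if $\Phi$ is a submersion with $\Phi(\bar\theta)=0$, then for $\theta$ near $\bar\theta$ and small $y$ the equation $\Phi=y$ has a solution with the same $w$ at distance $O(\|\Phi(\theta)-y\|)$ from $\theta$.

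If $\theta$ has type $j\in\{1,2\}$, then $\|\Phi_j(\theta)\|\le\rho$. So there is $\tilde\theta$ within $O(\rho)$ with $\Phi_j(\tilde\theta)=0$. If $g_j(\tilde\theta)>0$, then $\tilde\theta$ is a KKT triple by \eqref{Z}; this always happens when $\bar\theta$ has type $j$. Otherwise $g_j(\theta)=O(\rho)$. Thus, whatever the type of $\theta$, we are left with the case where $\bar\theta$ has type 3 and $|\lambda|+|F(\theta)|=O(\rho)$.

If $Z_j\not\subset Z_{3-j}$ for $j=1$ or $j=2$, solve $(\Phi_j,g_j)=(0,\rho)$. The solution lies in $M_j$ within $O(\rho)$ of $\theta$, and it is a KKT triple by \eqref{Z}.

If $Z_1=Z_2$, solve $\Phi_3=0$. This gives a triple $\theta^0$ of type 3 within $O(\rho)$ of $\theta$ such that
$$v(\theta^0)=\zeta+\tau h,\qquad\zeta\in Z_1,\quad\tau=O(\rho).$$
We have $Hv(\theta^0)=\tau a$ and $\la a,v(\theta^0)\ra=\tau\sigma$. If $\tau\le0$ and $\tau\sigma\ge0$, then $v(\theta^0)\in Z_3$, and $\theta^0$ is a KKT triple by \eqref{Z}.

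Otherwise $\tau>0$ or $\tau\sigma<0$. For $j=1,2$ we have $\Phi_j(\theta^0)=(\tau h,0)$, so there is $\theta^j=\theta^0+(u^j,\lambda^j,0)$ with $\Phi_j(\theta^j)=0$ and $(u^j,\lambda^j)=O(|\tau|)$. Linearization gives $Hu^j+\lambda^ja=-\tau h+o(\tau)$, where $o(\tau)/\tau\to0$ as $\theta\to\bar\theta$. Taking the scalar product with $h$, we find
$$F(\theta^j)+\sigma\lambda^j=-\tau\|h\|^2+o(\tau).$$
Recall that $\lambda^1=0$ and $F(\theta^2)=0$. So $\theta^1\in M_1$ if $\tau>0$, and $\theta^2\in M_2$ if $\tau\sigma<0$. In both cases \eqref{Z} provides the required KKT triple.

\medskip
We have arrived at the following criterion.

\begin{Theorem}\label{thm:one}
Let $(P_w)$ have one inequality constraint, and let $\bar x\in S(\bar w)$ satisfy {\bf(MFCQ)}. Then $S$ has the Robinson stability at $\omega_0$ if and only if \eqref{Z} holds.
\end{Theorem}

\begin{Remark}\label{rem:HYY}
Theorem~3.1 of \cite{HYY2} is the special case in which the relevant cones are trivial. Its hypotheses (a) and (b) say that $Z_1=\{0\}$ and $Z_2=\{0\}$, for $\bar\theta$ of type 1 and type 2, respectively. For type 3, the first three relations of its hypothesis (c) imply, as noted in \cite[Sect.~5]{HYY2}, that $Z_2=\{0\}$ and that $H\zeta+\eta a=0$ has no solution with $\la a,\zeta\ra>0$ and $\eta\ge0$. Hence $Z_3=\{0\}$, and also $Z_1\subset Z_3\cup(-Z_3)=\{0\}$.
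\end{Remark}

\section{Applications to Quadratically Constrained Quadratic Programs}

Let
$$f_0(x,w)=\tfrac12x^TDx+c^Tx,\qquad F_i(x,w)=\tfrac12x^TA_ix+b_i^Tx+\alpha_i\quad(i=1,\dots,m),$$
where the matrices are symmetric and $w$ consists of all the coefficients. Up to signs, $c$ and $\alpha$ are canonical parameters, so Theorem~\ref{thm:main}(b) applies. As before, only the active constraints are kept. Here $H(\lambda)=\bar D+\sum_i\lambda_i\bar A_i$, and the active gradients are $a_i=\bar A_i\bar x+\bar b_i$.

If the $a_i$ are linearly independent, then $\cR$ is their span. Suppose instead that $\sum_i\eta_ia_i=0$ with $\eta_j=1$ for some $j$. Given $q\in\R^n$, replace $\bar b_j$ by $\bar b_j+tq$, with $t>0$ small. The same combination of the new gradients at $\bar x$ equals $tq$. Hence $\cR=\R^n$. This yields a criterion involving only the data at the reference point.

\begin{Theorem}\label{thm:QP}
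Under {\bf(MFCQ)} and perturbation of all coefficients, $S$ has the Robinson stability at $\omega_0$ if and only if one of the following holds:
\begin{itemize}
\item[\rm(a)] The vectors $a_i$ are linearly independent and, for the unique multiplier $\lambda$, the matrix $H(\lambda)$ is positive definite on $\{u\in K(\lambda)\mid H(\lambda)u\in\operatorname{span}\{a_1,\dots,a_m\}\}$.
\item[\rm(b)] The vectors $a_i$ are linearly dependent and $H(\lambda)$ is positive definite on $K(\lambda)$ for every $\lambda\in\Lambda$.
\end{itemize}
\end{Theorem}

For one inequality constraint, with gradient $a$ and multiplier $\bar\lambda$, the criterion becomes
$$\det\bar D\ne0;\qquad\det\begin{pmatrix}\bar D+\bar\lambda\bar A&a\\a^T&0\end{pmatrix}\ne0;\qquad\det\bar D\ne0\ \text{ and }\ a^T\bar D^{-1}a>0$$
for $\bar\theta$ of type 1, 2, and 3, respectively. Each of these implies the corresponding sufficient condition of \cite[Theorem~4.1]{HYY2}. Those conditions are therefore also necessary for the Robinson stability.

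When fewer coefficients vary, Theorem~\ref{thm:one} detects stability beyond these tests.

\begin{Example}
The following trust-region problem comes from \cite[Example~4.2]{QY}; see also \cite[Example~4.2]{HYY2}. Let
$$f_0=x_1-4(x_2^2+x_3^2),\qquad F=\tfrac12(\|x\|^2-w),\qquad\bar w=1,\qquad\bar x=\big(-\tfrac18,\tfrac{\sqrt{63}}8,0\big).$$
Then $\bar\lambda=8$, $H=\operatorname{diag}(8,0,0)$, and $Z_2=\R(0,0,1)$. The point $\bar x$ lies on a circle of stationary points, and \cite[Theorem~3.1]{HYY2} does not apply. We have
$$v(\theta)=\big(1+\lambda x_1,\ (\lambda-8)x_2,\ (\lambda-8)x_3\big).$$
Since $x_2\ne0$ near $\bar x$, the inclusion $v(\theta)\in Z_2$ forces $\lambda=8$ and then $v(\theta)=0$. So $S$ has the Robinson stability under perturbation of the radius. By Theorem~\ref{thm:QP}, it loses this property when all coefficients are perturbed.
\end{Example}

\begin{Example}
Let $n=d=1$, $f_0=-\frac12x^2-w^kx$ with an integer $k\ge1$, $F=x$, and $\bar x=\bar w=0$. Then $Z_1=Z_2=\{0\}$ and $Z_3=\R_+$. At a triple of type 3 we have $v(\theta)=-w^k$. Thus $S$ has the Robinson stability exactly when $k$ is even. In that case $S(w)=\{0,-w^k\}$ has two branches.
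\end{Example}

\section{Comparison with Other Approaches}

\emph{Strong regularity and strong stability.} Under linear independence of the active gradients, put $V=W(\bar x,\bar w)^\perp$. Then \eqref{R} says that $H(\lambda)$ is nondegenerate on $V$ and positive definite on the $H(\lambda)$-orthogonal complement of $V$ in $K(\lambda)$. This is the classical test for strong regularity and for Kojima's strong stability \cite{Rob80,Koj,KK99}. For dependent gradients, Kojima \cite{Koj} characterized strong stability by positive definiteness of $H(\lambda)$ on $K(\lambda)$ for all $\lambda\in\Lambda$. This is \eqref{R} with $\cR$ replaced by $\R^n$. Under that stronger hypothesis, estimates such as \eqref{loc} are known; see \cite{Gf,MN,BR}.

So Theorem~\ref{thm:QP} identifies the Robinson stability of totally perturbed quadratic programs with strong stability. Under canonical perturbations alone the two properties differ.

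\begin{Example}\label{ex:saddle}
Let $\psi:\R^2\to\R$ be a $C^2$ function vanishing at $0$ together with its first and second derivatives. With $w=(c,b)$, $\bar w=0$, and $\bar x=0\in\R^3$, consider
$$\text{Minimize }\ \tfrac12(x_1^2-x_2^2)+x_3-\la c,x\ra\quad\text{subject to}\quad-x_3\le b_1,\quad\psi(x_1,x_2)-x_3\le b_2.$$
Here {\bf(MFCQ)} holds, $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$, and
$$H(\lambda)=\operatorname{diag}(1,-1,0),\qquad K(\lambda)=\R^2\times\{0\},\qquad W(x,w)=\R\nabla\psi(x_1,x_2)\times\R.$$
Condition \eqref{R} requires $|q_2|<|q_1|$ for all $q\in\cR$ with $(q_1,q_2)\ne0$. By compactness, $S$ has the Robinson stability if and only if $|\partial_2\psi|\le\vartheta|\partial_1\psi|$ near $0$ for some $\vartheta\in[0,1)$.

Take $\psi=\frac13x_1^3+\beta^2x_1x_2^2$ with $\beta\ge0$. The ratio $\partial_2\psi/\partial_1\psi$ fills $[-\beta,\beta]$ in every neighborhood of $0$, so stability holds exactly for $\beta<1$. The set $\cR$ is the union of the planes $V_t^\perp$, where $V_t=\R(-t,1,0)$ and $|t|\le\beta$. The eigenvalue of $H(\lambda)_{V_t}$ is $(t^2-1)/(t^2+1)$. For $\beta<1$, Lemma~\ref{lem:alg} gives $\mu\ge(1-\beta^2)/(1+\beta^2)$. Equality is attained at a unit vector $u\in V_\beta$ and $q=-P_{V_\beta^\perp}H(\lambda)u$. Hence
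$$\rob(S,\omega_0)=\frac{1+\beta^2}{1-\beta^2}\qquad(0\le\beta<1).$$
Yet $\bar x$ is not a local minimizer, it is not strongly stable, and the rank of the constraint gradients is not constant.

Nor is $S$ locally Lipschitz-like. Let $\tau>0$ be small and $t\in[\tau-\tau^2/2,\tau]$. The point $(t,0,0)$ is stationary for $c=(\tau,0,0)$ and $b=(0,t^3/3)$, with $\lambda_2=(\tau-t)/t^2\in[0,1]$. Two such values $t,t'$ correspond to parameters at distance at most $\tau^2|t-t'|$. So the single-valued localization of $S$ is not Lipschitzian.

Finally, stability holds for $\psi=0$ and fails for $\psi=\exp(-1/x_2^2)$, extended by zero at $x_2=0$. Thus no criterion based only on derivatives at the reference point, of whatever order, can replace \eqref{R} in Theorem~\ref{thm:main}(b). Klatte and Kummer \cite{KK05} observed a similar phenomenon for Lipschitzian stability.
\end{Example}

\emph{Single-valued localizations.} The question in \cite[Sect.~7]{HYY2} can now be answered. Under the hypotheses of Propositions~5.1 and~5.2 there, the relevant cones $Z_j$ are trivial by Remark~\ref{rem:HYY}, so the Robinson stability holds. A Lipschitzian localization by itself is not enough. For any $\bar\lambda\ge0$, take
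$$f_0=(x_1-w)^4+\tfrac12x_2^2-\bar\lambda x_2,\qquad F=x_2.$$
Then $S(w)=\{(w,0)\}$, with multiplier $\bar\lambda$. At $x=(t,0)$ and $w=0$, the residual is $4|t|^3$ and the distance to $S(0)$ is $|t|$.

In the opposite direction, Theorem~\ref{thm:main}(b) shows that under canonical perturbations the error bound forces local uniqueness, even at saddle points. By contrast, metric regularity of a general prox-regular subdifferential does not force it; see Ouyang and Milzarek \cite{OM} and the references there.

\smallskip
\emph{The Morse--Bott property.} Without constraints and parameters, \eqref{Z} says that the Lyapunov--Schmidt reduction of the equation $\nabla f_0=0$ vanishes identically. This is the Morse--Bott property. Its equivalence to the error bound is known; see \cite{RB} for minimizers and \cite{CJW} for general critical points. Theorem~\ref{thm:one} adds the parameter and the constraint, including the case of a zero multiplier.

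\section{Appendices}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Put $P=H_V^\dagger$, $Q=H_K^\dagger$, and $V'=\{y\in K\mid Hy\perp V\}$. Since $H$ is nondegenerate on $V$, we have $K=V\oplus V'$, and the quadratic form of $H$ is block diagonal for this decomposition. Nondegeneracy on $K$ and the equality of indices make $H$ positive definite on $V'$. Hence $D:=Q-P=H_{V'}^\dagger\succeq0$.

Let $v=Hu+q$. From $QHu=u$ and $Pq=0$ we get $u=Qv-Dq$ and
$$0\le\la q,u\ra=\la Dq,v\ra-\la Dq,q\ra.$$
If $Dq=0$, then $\|u\|=\|Qv\|\le r\|v\|$. Otherwise $\la Dq,v\ra\ge\la Dq,q\ra>0$, and the symmetric matrix
$$M=Q-\frac{(Dq)(Dq)^T}{\la Dq,v\ra}$$
satisfies $Mv=u$. By the Cauchy--Schwarz inequality, $\la Dq,y\ra^2\le\la Dq,v\ra\la Dy,y\ra$ for all $y$. Therefore $-r\,\Id\preceq P\preceq M\preceq Q\preceq r\,\Id$, and again $\|u\|\le r\|v\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
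Choose closed balls $B$ around $\bar x$ and $B'$ around $\bar w$ with $B\times B'\subset\mathcal O$. For $w\in\operatorname{int}B'$, let $\Pi(y,w)$ be the set of points of $C(w)\cap B$ nearest to $y$.

Let $x,x'\in C(w)\cap B$, and let $q=\nabla_xF(x,w)^T\lambda\in N_{C(w)}(x)$, with $\lambda$ as in \eqref{KKT}. Then $\la\lambda,F(x',w)-F(x,w)\ra\le0$. Taylor's formula and \eqref{bound} give $\la q,x'-x\ra\le\varrho\|q\|\|x'-x\|^2$ with a fixed $\varrho>0$. For $y=x+q$ it follows that
$$\|y-x'\|^2\ge\|y-x\|^2+(1-2\varrho\|q\|)\|x'-x\|^2.$$
Thus $\Pi(y,w)=\{x\}$ if $2\varrho\|q\|<1$. Choosing $\varepsilon>0$ with $2\varrho\varepsilon\|\nabla_xf_0(\bar x,\bar w)\|<1$, we obtain $\Pi(\bar y,\bar w)=\{\bar x\}$.

Next, suppose that $\Pi(y,w)=\{x\}$ with $x\in\operatorname{int}B$, and let $(y_k,w_k)\to(y,w)$. By \eqref{isc}, the sets $\Pi(y_k,w_k)$ are eventually nonempty, and any points $x_k\in\Pi(y_k,w_k)$ satisfy $\limsup\|y_k-x_k\|\le\|y-x\|$. By compactness, $x_k\to x$.

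Apply this first at $(\bar y,\bar w)$. For nearby $(y,w)$, the set $\Pi(y,w)$ is nonempty, and each of its points $x$ lies in $\operatorname{int}B$ and satisfies $2\varrho\|y-x\|<1$. Then $y-x\in N_{C(w)}(x)$, so $\Pi(y,w)$ is a singleton $\{\pi(y,w)\}$. The preceding paragraph shows that $\pi$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:licq}]
Write $H=H(z,\lambda)$, $a_i=a_i(z)$, $K=V_{J(\lambda)}(z)$, and $c=c(z,\lambda)$. Put $b_i=\varphi_i(z)$ for $i\in J$. For $i\notin J$, take $b_i>\varphi_i(z)$ so close to $\varphi_i(z)$ that $(x,(p,c,b),0)\in\mathcal N$.

Fix $v\in\R^n$ and let $w_t=(p,c+tv,b)$. Then $-tv\in T(x,w_t)$. For small $t>0$, \eqref{RS} gives $x_t\in S(w_t)$ with $\|x_t-x\|\le rt\|v\|$. A multiplier $\lambda^t$ of $x_t$ vanishes outside $J$, and
$$c((x_t,p),\lambda)-c(z,\lambda)+\sum_{i\in J}(\lambda_i^t-\lambda_i)a_i(x_t,p)=tv.$$
By linear independence, $\lambda^t-\lambda=O(t)$. In particular, the constraints in $J(\lambda)$ remain active at $x_t$. Any cluster point $(u,\eta)$ of $(x_t-x,\lambda^t-\lambda)/t$ as $t\downarrow0$ therefore satisfies
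\begin{equation}\label{lin}
\begin{gathered}
Hu+\sum_{i\in J}\eta_ia_i=v,\qquad u\in K,\qquad\|u\|\le r\|v\|,\\
\eta_j\ge0,\quad\la a_j,u\ra\le0\qquad(j\in J\setminus J(\lambda)).
\end{gathered}
\end{equation}

If $J=J(\lambda)$, then \eqref{lin} with $v\in K$ shows that $H_K$ is onto and $\|H_K^\dagger\|\le r$. For general $J$, raise the components $\lambda_i$, $i\in J\setminus J(\lambda)$, to a small $\tau>0$. The pair stays admissible, and the case just treated applies. Letting $\tau\downarrow0$ proves the first assertion.

For the second assertion, suppose first that $J=J(\lambda)\cup\{j\}$ with $j\notin J(\lambda)$. Put $h=H_K^\dagger a_j\in K$. Then $Hh-a_j\in K^\perp$, and $h\ne0$ because $a_j\notin K^\perp$. Take $v=h$ in \eqref{lin} and form the scalar product of the equation with $h$:
$$\|h\|^2=\la a_j,u\ra+\eta_j\la a_j,h\ra.$$
The sign conditions force $\la Hh,h\ra=\la a_j,h\ra>0$. Thus $K=V_J(z)\oplus\R h$, and $Hh\perp V_J(z)$. So $H$ has the same index on $K$ and on $V_J(z)$.

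In general, pass from $J(\lambda)$ to $J$ by adding one index at a time. For a step from $J'$ to $J'\cup\{j\}$, raise the components $\lambda_i$, $i\in J'\setminus J(\lambda)$, to $\tau>0$ and apply the preceding case. By the first assertion, $H$ is nondegenerate on both subspaces. Hence the equality of indices is preserved as $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
For a subspace $X$, the derivative of $(P_Xv,\lambda,F)$ in $(x,\lambda)$ at $\bar\theta$ is
$$(u,\eta)\mapsto\big(P_X(Hu+\eta a),\ \eta,\ \la a,u\ra\big).$$
A vector $(y,\alpha,\beta)\in X\times\R^2$ is orthogonal to its range if and only if
\begin{equation}\label{ann}
Hy+\beta a=0,\qquad\la a,y\ra+\alpha=0.
\end{equation}
For $\Phi_1$, take $X=Z_1^\perp$ and $\beta=0$. Then $y\in Z_1\cap Z_1^\perp$, so $y=0$ and $\alpha=0$. For $\Phi_2$, take $X=Z_2^\perp$ and $\alpha=0$. Then $y\in Z_2\cap Z_2^\perp$, so $y=0$, and $\beta=0$ because $a\ne0$.

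(a) If $Z_1\not\subset Z_2$, choose $\zeta\in Z_1$ with $\la a,\zeta\ra=-1$ and put $e=(\zeta,0,0)$. If $Z_2\not\subset Z_1$, choose $\zeta\in Z_2$ with $H\zeta=-a$ and put $e=(\zeta,1,0)$.

(b) Here $a\perp\ker H$, so $a=Hh$ for some $h\perp Z_1$. If $\sigma=0$, then $h\in Z_2=Z_1$, which gives $a=0$, a contradiction. For $X=(Z_1+\R h)^\perp$, \eqref{ann} yields $y+\beta h\in Z_1$. Hence $y=0$, and then $\alpha=\beta=0$.
\end{proof}

\section{Conclusions}

Under the Mangasarian--Fromovitz qualification, the Robinson stability of the stationary point set map has been characterized in two settings. For finitely many constraints and parameters that include the canonical ones, it is equivalent to \eqref{R}, its modulus is $1/\mu$, and it entails local uniqueness and H\"older continuity of the stationary point. For one constraint and any parameterization, it is equivalent to \eqref{Z}.

For several constraints and a parameterization without the canonical perturbations, \eqref{R} remains sufficient but need not be necessary. We do not know an exact criterion in that case.

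\end{document}
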